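# The Algebraic Degree of Initialization for Symmetric Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds the best rank-one approximation of an orthogonally decomposable order-3 tensor when it starts from an average of gradients. In the limit, that start is a linear function of the tensor. We ask how complicated a formula for a good start must be in general. We measure a formula by its algebraic degree, which is 1 for a rational expression of any length and at most $N$ for an eigenvector of an $N\times N$ matrix. For orthogonally decomposable tensors of rank $r$ in dimension $n\ge 2r-1$, the least degree that leads gradient flow to the global minimizer is 1 in odd order and exactly $r$ in even order. The linear start also works for order-3 tensors supported on a plane, with no orthogonality. For general tensors of any fixed order $m\ge3$, the least degree is exponential in $n$. In order 3 it lies between $2^{\lfloor n/2\rfloor}/40$ and $2^n-1$, even if a null set of tensors is ignored. The lower bounds use no complexity assumption.

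**AMS subject classifications:** 15A69, 90C26, 14P10

**Key words:** Best rank-one approximation, gradient flow, spectral initialization, algebraic degree, lower bound.

## 1 Introduction

The leading eigenvector of a symmetric matrix can be found by a local method from almost any start. A tensor has many locally optimal rank-one approximations, and the start decides which one is found. This paper studies the rules by which a start can be computed.

We first fix notation. Let $S^m(\mathbb R^n)$, $m\ge3$, be the space of symmetric tensors of order $m$. We identify a tensor $\mathcal A$ with the form $F(\mathbf z)=\langle\mathcal A,\mathbf z^{\otimes m}\rangle$. The rank-one problem and its gradient flow are
$$
\min_{\mathbf z} f(\mathbf z)=\frac1{2m}\|\mathcal A-\mathbf z^{\otimes m}\|_F^2,\qquad \dot{\mathbf z}=-\nabla f(\mathbf z).\tag{1.1}
$$
For even $m$ this seeks the best term with a positive coefficient. We call $\mathcal A$ *regular* if the maximum of $F$ on the unit sphere is positive, nondegenerate, and attained at one point (up to sign when $m$ is even). Let $\mathcal O_r$ be the class of tensors $\sum_i\lambda_i\mathbf u_i^{\otimes m}$ with at most $r$ terms, $\lambda_i>0$ and $\mathbf u_i$ orthonormal. Such a tensor is regular exactly when its largest weight is unique.

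Many starts have been proposed. De Lathauwer et al. [9] and Kofidis and Regalia [14] use singular vectors of unfoldings. Auddy and Yuan [3] study initialization for noisy orthogonal tensors, and Lovitz and Johnston [15] give a hierarchy of eigenvalue problems for maximizing $F$. Anandkumar et al. [2] determine which orthogonal factor the power method reaches from a given start. Cai, Liu and Wang [7] average $L$ random gradient steps and prove that, for order-3 tensors in $\mathcal O_r$ with a gap, gradient descent then reaches the global minimizer with high probability. As $L\to\infty$ their start tends to the trace vector
$$
[\mathbf t(\mathcal A)]_i=\sum_j[\mathcal A]_{ijj},
$$
which also appears in tensor PCA [1, 4].

The minimizer in [7] is one of $r$ algebraically conjugate factors, and yet a linear formula lands in its basin. Is there a comparable formula in other orders, or for all tensors? NP-hardness [12] does not decide this, since it restricts neither very long formulas nor flows that run for a very long time. We use the following measure.

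**Definition 1.1.** An *initialization of degree at most $N$* is a constructible set $\mathcal Z\subset S^m(\mathbb C^n)\times\mathbb P^{n-1}(\mathbb C)$ with at most $N$ points over each tensor. Its *starts* at a real tensor are the nonzero real vectors on these lines. It *succeeds* if (1.1) converges to a global minimizer from at least one start. A *randomized* initialization also depends constructibly on a seed $\mathbf g\sim\mathcal N(\mathbf 0,I_d)$. For a class $\mathcal C$, $\deg\mathcal C$ is the least degree of a deterministic initialization that succeeds on every regular tensor in $\mathcal C$.

Here constructible means a finite Boolean combination of zero sets of polynomials. A rational formula has degree 1, whatever its length. The start of [7] is a randomized initialization of degree 1 for every $L$. Computing the simple eigenvectors of an $N\times N$ matrix, with arbitrary rational operations before and after, has degree at most $N$. Degrees multiply when such steps are composed, and a sign test or a square root at most doubles the degree.

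The degree of the exact minimizer is well understood [8, 10], and Smale [17] and McMullen [16] found obstructions of a related kind for root finding. To our knowledge, the degree needed merely to enter the basin has not been studied.

We make two contributions. In Section 2 we show that the answer for orthogonal tensors depends on the parity of the order, and that the trace vector needs no orthogonality in the plane. In Section 3 we show that general tensors require exponential degree. In particular, a rule built from eigenvalue problems of polynomial size must solve $\Omega(n/\log n)$ of them in succession, however much arithmetic it performs in between.

## 2 Degree of initialization for orthogonal and planar tensors

We begin with three lemmas. By *ascent* we mean the flow $\mathbf u'=\nabla_SF(\mathbf u)$ on the unit sphere.

**Lemma 2.1.** *For a regular tensor, (1.1) converges from $\mathbf z\ne\mathbf 0$ to a global minimizer if and only if ascent converges from $\mathbf z/\|\mathbf z\|$ to a global maximizer.*

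*Proof.* Write $\mathbf z=\rho\mathbf u$ with $\|\mathbf u\|=1$. Since $2m(f(\mathbf z)-f(\mathbf 0))=\rho^{2m}-2\rho^mF(\mathbf u)$, the global minimizers are the points where $\mathbf u$ maximizes $F$ and $\rho^m=F(\mathbf u)$. In the time $ds=\rho^{m-2}dt/m$,
$$
\mathbf u'=\nabla_SF(\mathbf u),\qquad(\log\rho)'=m(F(\mathbf u)-\rho^m).
$$
The last expression is bounded, so $\rho$ cannot tend to $0$ at a finite $s$. Hence $s\to\infty$. If $F(\mathbf u)$ has a positive limit, then $\rho^m$ has the same limit. □

**Lemma 2.2** (Chow Form)**.** *Let $X$ be an irreducible complex affine variety, and let $\mathcal Z\subset X\times\mathbb P^{n-1}$ be constructible with fibers $\mathcal Z_x$ of size at most $N$. There is a nonzero polynomial $P(x,\boldsymbol\xi)$, homogeneous of degree at most $N$ in $\boldsymbol\xi$, such that whenever $P(x,\cdot)\neq0$ it is a scalar multiple of $\prod_{[\mathbf z]\in\mathcal Z_x}\mathbf z^T\boldsymbol\xi$. If $X$ and $\mathcal Z$ are invariant under conjugation, $P$ can be taken real.*

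*Proof.* This is standard. Over a dense Zariski open set, $\mathcal Z$ is a finite unramified cover lying in one real affine chart of $\mathbb P^{n-1}$. Normalize its points in that chart. The product is symmetric in the sheets, so its coefficients are rational on $X$. Clear denominators and multiply by a nonzero polynomial vanishing outside the open set. □

The next lemma is an elementary case of the Baer–Krull theorem [6, Chapter 10]. It says that the leading term of a formula does not detect the signs of small parameters of very different sizes, except through a scalar.

**Lemma 2.3** (Leading Term)**.** *Let $R(\epsilon_1,\dots,\epsilon_D)=\sum_\beta\epsilon^\beta R_\beta$ be a nonzero analytic germ with values in a finite-dimensional vector space. There are a coefficient $R_*=R_\alpha\ne0$ and integers $b\ge2$, $\nu\ge0$ such that, for all nonzero reals $c_1,\dots,c_D$,*
$$
t^{-\nu}R(c_1t^{b},c_2t^{b^2},\dots,c_Dt^{b^D})\to c^\alpha R_*\qquad(t\downarrow0).
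$$

*Proof.* Among the exponents that occur, choose $\alpha$ by minimizing $\alpha_D$, then $\alpha_{D-1}$, and so on. Take $b>1+\sum_i\alpha_i$ and $\nu=\sum_i\alpha_ib^i$. If another exponent $\beta$ occurs and $j$ is the last index where it differs from $\alpha$, then $\sum_i(\beta_i-\alpha_i)b^i\ge b^j-b^{j-1}\sum_i\alpha_i>0$. □

We will also use that, when forms converge to a nonzero form, every limit of their normalized linear factors divides the limit.

**Theorem 2.1** (Parity of the Order)**.** *Let $1\le r\le n$.*

1. *If $m$ is odd, then $\deg\mathcal O_r=1$.*
2. *If $m$ is even, then $\min\{r,\lceil n/2\rceil\}\le\deg\mathcal O_r\le r$. In particular, $\deg\mathcal O_r=r$ for $n\ge2r-1$.*

*Proof.* The directions of the solutions of $\dot{\mathbf z}=\nabla F(\mathbf z)/m$ trace the ascent orbits. Along such a solution,
$$
y_i=\lambda_i(\mathbf u_i^T\mathbf z)^{m-2}\quad\text{satisfies}\quad\dot y_i=(m-2)y_i^2 .
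$$
The coordinates with the largest positive $y_i$ blow up first and together. Thus ascent reaches the $i$-th factor if
$$
y_i(0)>0\quad\text{and}\quad y_i(0)>y_j(0)\ \text{ for all }j\ne i,\tag{2.1}
$$
and for even $m$ this condition is also necessary. It is the flow version of the criterion in [2].

For odd $m$, contracting $(m-1)/2$ pairs of indices gives the vector $\sum_i\lambda_i\mathbf u_i$. There $y_i=\lambda_i^{m-1}$, which proves the first claim by the mechanism of [7]. For even $m$, contracting $(m-2)/2$ pairs gives the matrix $\sum_i\lambda_i\mathbf u_i\mathbf u_i^T$. Whenever this contraction has rank at most $r$, list the eigenlines of its simple nonzero eigenvalues. This proves the upper bound.

For the lower bound we may decrease $r$ and assume $n\ge2r-1$. Let $\mathcal Z$ have degree at most $N$ and succeed on $\mathcal O_r$. Intersecting $\mathcal Z$ with its conjugate does not change the starts, so we assume it is invariant under conjugation.

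**Step 1.** We pass to equal weights. Let $X$ be the smooth irreducible variety of $r$-tuples of mutually orthogonal rank-one projectors $\Pi_i=\mathbf u_i\mathbf u_i^T$. Because $m$ is even,
$$
\mathcal A(x,\epsilon)=\sum_{i=1}^r(1+\epsilon_i)\mathbf u_i^{\otimes m}
$$
is polynomial in $x=(\Pi_1,\dots,\Pi_r)$ and $\epsilon$. Replace each listed $\mathbf z$ by $\sum_i\Pi_i\mathbf z$ and discard zero vectors. This does not affect (2.1). Lemma 2.2 gives a real form $P(x,\epsilon,\boldsymbol\xi)$, and Lemma 2.3 gives its leading coefficient $P_*(x,\boldsymbol\xi)$.

Fix a real $x$ with $P_*(x,\cdot)\ne0$ and an index $i$. In Lemma 2.3 take $c_i=1$ and $c_j=-1$ for $j\ne i$. For small $t$ the tensor is regular with leading factor $\mathbf u_i$, so some start satisfies (2.1). Letting $t\downarrow0$, for each $i$ in turn, we obtain:

$(*)$ $P_*(x,\cdot)$ is a multiple of a product of at most $N$ linear forms $\mathbf z_l^T\boldsymbol\xi$ with $\|\mathbf z_l\|=1$, and for each $i$ some $l$ satisfies $|\mathbf u_i^T\mathbf z_l|^2\ge1/r$.

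**Step 2.** We make these vectors continuous in $x$. By resolution of indeterminacy [13], there is a proper birational map $\pi:\widetilde X\to X$ over $\mathbb R$, with $\widetilde X$ smooth, on which $x\mapsto[P_*(x,\cdot)]$ is defined everywhere. The real points of $\widetilde X$ form a closed manifold. On them $\pi$ has degree 1 modulo 2, so $\pi^*$ is injective on cohomology with $\mathbb Z_2$ coefficients.

Property $(*)$ is closed and holds on a dense subset of $\widetilde X(\mathbb R)$, hence everywhere. The matrix
$$
W=\sum_l\mathbf z_l\mathbf z_l^*
$$
is continuous on $\widetilde X(\mathbb R)$. It is real, because the factors of a real form are permuted by conjugation. Moreover $\operatorname{rank}W\le N$ and $\mathbf u_i^TW\mathbf u_i\ge1/r$ for all $i$.

**Step 3.** We find a point where $(\mathbf u_i^TW\mathbf u_j)_{i,j\le r}$ is diagonal, by a Borsuk–Ulam argument of the kind used in [5]. Let $L_i$ be the line bundle on $X(\mathbb R)$ spanned by $\mathbf u_i$, and let $t_i$ be its first Stiefel–Whitney class. The off-diagonal entries form a section of $\pi^*\bigoplus_{i<j}L_i\otimes L_j$. The top Stiefel–Whitney class of this bundle is the pullback of the Vandermonde product
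$$
\prod_{i<j}(t_i+t_j)=\sum_{\sigma\in S_r}\prod_{i=1}^rt_i^{\sigma(i)-1}.
$$
The manifold $X(\mathbb R)$ is an iterated projective bundle, so the monomials $\prod_it_i^{\beta_i}$ with $\beta_i\le n-i$ form a basis of its cohomology. Since $r-1\le n-r$, the sum consists of distinct basis elements and is nonzero.

Hence the section vanishes somewhere. There the $r\times r$ matrix is diagonal with positive diagonal, and $N\ge\operatorname{rank}W\ge r$. □

The lower bound uses only the necessity of (2.1). It therefore also holds for the power method, and for gradient steps of size $\mu_k\le\|\mathbf z_k\|^{2-2m}$ as in [7], since both preserve the order of the $y_i\ge0$.

**Theorem 2.2** (Trace Vector in the Plane)**.** *Let $\mathcal A$ be a regular order-3 tensor supported on a plane, for example $\mathbf x_1^{\otimes3}+\mathbf x_2^{\otimes3}$ with any angle between the factors. Then (1.1) converges from $\mathbf t(\mathcal A)$ to the global minimizer.*

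*Proof.* The trace vector, its orbit and the minimizer all lie in the plane. After an orthogonal change of coordinates,
$$
h(\psi):=F(\cos\psi,\sin\psi)=a\cos(\psi-\phi)+b\cos3\psi,\qquad a,b\ge0,\quad 0\le\phi\le\pi/3 .
$$
The second term is harmonic, and $\mathbf t(\mathcal A)=\frac43a(\cos\phi,\sin\phi)$. Regularity gives $a>0$.

Reflecting $\psi$ into $[0,\pi/3]$ by the symmetries of $\cos3\psi$ does not increase its distance to $\phi$. Also, $h$ decreases on $[\phi,\pi/3]$. So the maximizer lies in $[0,\phi]$. It equals $\phi$ if $b=0$ or $\phi=0$. It also equals $\phi$ if $\phi=\pi/3$, by uniqueness and the symmetry of $h$ about $\pi/3$.

In the remaining case, write $h'(\psi)=\sin(\phi-\psi)\,(a-3bg(\psi))$ with $g(\psi)=\sin3\psi/\sin(\phi-\psi)$. For $0<\psi<\phi$ and $s=\pi/3-\psi$,
$$
(\log g)'=3\cot3\psi+\cot(\phi-\psi)>\cot s-3\cot3s>0,
$$
because $s\cot s$ decreases on $(0,\pi)$. So $g$ increases from $0$ to $\infty$, and $h$ has exactly one critical point in $[0,\phi]$. This point is the maximizer, and ascent from $\phi$ converges to it. □

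## 3 Starts of small degree miss the best rank-one approximation

Our main result concerns the class of all symmetric tensors.

**Theorem 3.1** (Exponential Degree)**.** *Let $m\ge3$ and $n\ge5$.*

1. *Let $m$ be odd and $\eta>0$. For every randomized initialization of degree at most $N$, there is a set of regular tensors of positive Lebesgue measure on each of which it succeeds with probability at most*
$$
40N\,2^{-\lfloor n/2\rfloor}+\eta .
$$
*In particular, a deterministic initialization that succeeds almost everywhere has degree at least $2^{\lfloor n/2\rfloor}/40$.*

2. *For every $m\ge3$,*
$$
\frac{2^{\lfloor(n-1)/2\rfloor}}{40}\le\deg S^m(\mathbb R^n)\le\frac{(m-1)^n-1}{m-2}.
$$

The proof has two ingredients. We construct a tensor with exponentially many tied maximizers, which are distinguished by an angle and can be selected by the signs of small parameters. We then show that ascent can hardly change this angle, so that the start must already contain it.

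Let $m$ be odd, $K=\lfloor n/2\rfloor-2$ and $M=2^{K+1}$. Use coordinates $x,y\in\mathbb R$ and $w_0,\dots,w_K\in\mathbb C$, with one more real coordinate if $n$ is odd. Let $\theta=\arg w_0$, and let $\mathbf e$ be the unit vector on the $x$-axis. On the sphere define
$$
\begin{aligned}
B&=x+3y|w_0|^2,\\
F_0&=B+\gamma\Big(\sum_{k=0}^{K-1}\operatorname{Re}(\bar w_{k+1}w_k^2)+y\operatorname{Re}(w_K^2)\Big),\\
F_\epsilon&=F_0+\sum_{k=0}^K\epsilon_kh_k,\qquad h_k=\operatorname{Re}(e^{\mathrm i}w_k^3),
\end{aligned}
$$
where $\gamma>0$ is small. Multiplying each term by an even power of $\|\mathbf z\|$ makes these forms of degree $m$.

The landscape of $B$ is explicit. The subsphere $\{w_0=0\}$ is invariant under ascent, and $B=x$ on it. Its critical points are the local maximizer $\mathbf e$, with value 1, and the local minimizer $-\mathbf e$. Their Hessians on the full sphere are $-I$ and $I$.

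Off this subsphere use the coordinates $\theta$ and $\mathbf q=(x,y,\mathbf v)$, where $\mathbf v$ collects the remaining variables. Then $B=x+3y(1-\|\mathbf q\|^2)$, which is critical when
$$
\mathbf v=\mathbf 0,\qquad 6xy=1,\qquad x^2+3y^2=1 .
$$
These equations have four solutions, which give four critical circles $\Gamma_1,\dots,\Gamma_4$. The Hessian in $\mathbf q$ is
$$
-6\begin{pmatrix}y&x\\x&3y\end{pmatrix}\oplus(-6yI).
$$
It is nonsingular on every circle and negative definite on exactly one, say $\Gamma_1$, where $y>0$. Since $\max B\ge2/\sqrt3>1$, the set of global maximizers of $B$ is $\Gamma_1$.

**Theorem 3.2** (Selection of a Maximizer)**.** *For all small $\gamma>0$ the following hold.*

1. *Near each $\Gamma_j$, $F_0$ has $M$ nondegenerate critical points whose angles $\theta$ are the multiples of $2\pi/M$.*
2. *Those near $\Gamma_1$ are exactly the global maximizers. We denote them by $\mathbf p_\zeta$, where $\zeta=e^{\mathrm i\theta}$ and $\zeta^M=1$.*
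3. *For each $\zeta$ there are signs $s_0,\dots,s_K$ with the following property. Fix a form $G$ of degree $m$, and let $(\epsilon,\tau)\to0$ with $\operatorname{sign}\epsilon_k=s_k$, $\epsilon_{k-1}/\epsilon_k\to0$ and $\tau/\epsilon_0\to0$. Then $F_\epsilon+\tau G$ is eventually regular, and its maximizer tends to $\mathbf p_\zeta$.*

*Proof.* The form $F_0$ is invariant under conjugation of all $w_k$, and under $w_k\mapsto\zeta^{2^k}w_k$ for $\zeta^M=1$.

1. On the slice where all $w_k$ are real, the point of $\Gamma_j$ with $\theta=0$ is a nondegenerate critical point of $B$. It continues to a locally unique nondegenerate critical point of $F_0$ on the slice. By conjugation symmetry, this point is critical on the whole sphere.

   All $w_k$ are nonzero there. Indeed $w_0\ne0$, and if $w_k\ne0=w_{k+1}$, then the gradient in $w_{k+1}$ is $\gamma w_k^2\ne0$.

   Write $w_k=r_ke^{\mathrm i\theta_k}$ with signed radii. The phases enter $F_0$ only through
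$$
\gamma\sum_{k<K}r_{k+1}r_k^2\cos(2\theta_k-\theta_{k+1})+\gamma yr_K^2\cos2\theta_K .\tag{3.1}
$$
   The $K+1$ arguments of the cosines are independent linear forms, and their coefficients are nonzero. At zero phases the Hessian therefore splits into the slice Hessian and a nonsingular phase Hessian. The symmetry gives the other $M-1$ points.

2. A global maximizer is close to $\Gamma_1$, so $y>0$ there. Replacing each $w_k$ by $|w_k|$ does not decrease $F_0$. It thus produces the critical point found above, whose radii are consequently positive. Equality forces all cosines in (3.1) to equal 1, that is, $\theta_k=2^k\theta$ and $M\theta=0$ modulo $2\pi$.

3. Since $\pi$ is irrational, $h_k(\mathbf p_\zeta)=r_k^3\operatorname{Re}(e^{\mathrm i}\zeta^{3\cdot2^k})\neq0$. Let $s_k$ be its sign. Let $V_\zeta(\epsilon,\tau)$ be the critical value of $F_\epsilon+\tau G$ near $\mathbf p_\zeta$, which is analytic.

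   For $\zeta'\ne\zeta$, let $2^{k+1}$ be the order of $\zeta'/\zeta$. The corresponding symmetry negates $w_k$ and fixes $w_l$ for $l>k$. Hence $V_\zeta-V_{\zeta'}$ vanishes identically when $\epsilon_0=\dots=\epsilon_k=\tau=0$, and its $\epsilon_k$-derivative at the origin is $2h_k(\mathbf p_\zeta)$. In the stated limit,
$$
V_\zeta-V_{\zeta'}=\epsilon_k\big(2h_k(\mathbf p_\zeta)+o(1)\big)>0 .
$$

This proves all three claims. □

For a form $F$ near $B$, let $\mathbf p$ be its critical point near $-\mathbf e$. Around $-\mathbf e$ we use the chart $(y,w_0,\mathbf v)/(-x)$, and $J$ denotes the Jacobian of the ascent field at $\mathbf p$ in this chart. Define the real $2\times n$ matrix $\Omega$ by
$$
\Omega\mathbf z=w_0(\mathbf z)-\frac{x(\mathbf z)}{x(\mathbf p)}\,w_0(\mathbf p)\in\mathbb C=\mathbb R^2 .
$$
All of $\mathbf p$, $J$ and $\Omega$ are analytic in $F$. Since $F_\epsilon-B$ vanishes to third order at $-\mathbf e$, we have
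$$
J=I+O(|\tau|)\qquad\text{for }F=F_\epsilon+\tau G.\tag{3.2}
$$

**Theorem 3.3** (Near Conservation of the Angle)**.** *There is $\kappa>0$ such that the following holds for all small $\gamma$ and all forms $F$ in a neighbourhood of $F_0$. Suppose that ascent from a unit vector $\mathbf z$ converges to a global maximizer with angle $\theta_\infty$, and that*
$$
\|J-I\|\cdot\big|\log\|\mathbf z-\mathbf p\|\big|\le\kappa.\tag{3.3}
$$
*Then $\Omega\mathbf z\ne0$, and $\arg\Omega\mathbf z$ is within $9\pi/M$ of $\theta_\infty$.*

*Proof.* See Section 4. □

*Proof of Theorem 3.1.* Let $m$ be odd, and fix $\gamma$ as in Theorems 3.2 and 3.3.

**Step 1.** We extract one binary form from the initialization. Lemma 2.2, applied to seeds and tensors jointly, gives a form $P(\mathbf g,F,\boldsymbol\xi)$. For almost every $G$ there is $\boldsymbol\xi_0$ with $P(\cdot,F_0+G,\boldsymbol\xi_0)\not\equiv0$. Fix such a $G$ and put $F=F_\epsilon+\tau G$. For $\boldsymbol\chi\in\mathbb C^2$ consider
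$$
P(\mathbf g,F,\Omega^T\boldsymbol\chi+\sigma\boldsymbol\xi_0).\tag{3.4}
$$
This is a polynomial in $\sigma$ whose top coefficient $P(\mathbf g,F,\boldsymbol\xi_0)$ is not identically zero. Let $R(\mathbf g,\epsilon,\tau,\boldsymbol\chi)$ be its lowest coefficient that is not identically zero. It is analytic in $(\epsilon,\tau)$, polynomial of bounded degree in $\mathbf g$, and homogeneous of degree at most $N$ in $\boldsymbol\chi$.

At parameters where $R(\mathbf g,\epsilon,\tau,\cdot)\ne0$, the expression (3.4) is a nonzero multiple of $\prod_l((\Omega\mathbf z_l)^T\boldsymbol\chi+\sigma\mathbf z_l^T\boldsymbol\xi_0)$. The lowest coefficient of a product is the product of the lowest coefficients. Hence
$$
(\Omega\mathbf z)^T\boldsymbol\chi\ \text{ divides }R(\mathbf g,\epsilon,\tau,\cdot)\ \text{ for every start }\mathbf z\text{ with }\Omega\mathbf z\ne0.\tag{3.5}
$$
Apply Lemma 2.3 to $R$ along the curves
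$$
(\epsilon_K,\dots,\epsilon_0,\tau)=(c_1t^b,\dots,c_{K+1}t^{b^{K+1}},t^{b^{K+2}}).\tag{3.6}
$$
This gives a leading coefficient $R_*(\mathbf g,\boldsymbol\chi)$ that does not depend on $c$. For almost every seed it is a nonzero binary form.

**Step 2.** We choose a maximizer that this form rarely predicts. The real linear factors of $R_*(\mathbf g,\cdot)$ determine at most $2N$ directions in the plane. Say that $\mathbf g$ *covers* $\zeta$ if $\arg\zeta$ is within $9\pi/M$ of one of them. A closed arc of length $18\pi/M$ contains at most ten $M$-th roots of unity, so a seed covers at most $20N$ of them. Some $\zeta$ is therefore covered with probability at most
$$
20N/M=40N\,2^{-\lfloor n/2\rfloor}.
$$
Take any $c$ for which (3.6) has the signs that Theorem 3.2 assigns to $\zeta$. For small $t$ the tensor is regular, and its maximizer tends to $\mathbf p_\zeta$.

**Step 3.** Fix a seed with $R_*(\mathbf g,\cdot)\ne0$ that does not cover $\zeta$. We show that it fails for all small $t$.

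Along (3.6), consider the distance from $\mathbf p$ to the nearest unit start other than $\mathbf p$, taken to be 1 if there is none. This is a positive semialgebraic function of $t$. It is thus at least $t^C$ for some $C$ and all small $t$ [6, Section 2.6]. By (3.2), all these starts eventually satisfy (3.3). The start $\mathbf p$ itself is stationary and fails.

Suppose that there are successful starts $\mathbf z$ for a sequence $t\downarrow0$. By Theorem 3.3, a subsequence of $\Omega\mathbf z/|\Omega\mathbf z|$ converges to a direction within $9\pi/M$ of $\arg\zeta$. By (3.5), this direction gives a linear factor of $R_*(\mathbf g,\cdot)$. Then $\mathbf g$ covers $\zeta$, a contradiction.

By Fatou's lemma, the upper limit of the success probability along (3.6) is at most $20N/M$.

**Step 4.** We pass to positive measure. Let $E$ be the set of regular tensors with success probability at most $20N/M+\eta$. It is measurable, because the pairs consisting of a regular tensor and a point of its global basin form an open set.

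For every $c$ in an open orthant, the curve (3.6) gives tensors in $E$ for all small $t$. The map $(c,t)\mapsto(\epsilon,\tau)$ is a diffeomorphism onto its image, so $\{(\epsilon,\tau):F_\epsilon+\tau G\in E\}$ has positive measure. This holds for almost every $G$. By Fubini's theorem there is $(\epsilon,\tau)$ with $\tau\ne0$ such that $\{G:F_\epsilon+\tau G\in E\}$ has positive measure. Thus $E$ has positive measure, which proves part 1.

**Step 5.** Now let $m$ be even. To a regular cubic $F$ on $\mathbb R^{n-1}$, with maximizer $\mathbf u_*$, associate the form of degree $m$ that equals $z_0F(\mathbf z)$ on the sphere of $\mathbb R\times\mathbb R^{n-1}$. It is regular, with maximizers $\pm(\frac12,\frac{\sqrt3}2\mathbf u_*)$.

Under its ascent, points with $\mathbf z=\mathbf 0$ are stationary. Elsewhere $\mathbf u=\mathbf z/\|\mathbf z\|$ satisfies $\mathbf u'=z_0\|\mathbf z\|\nabla_SF(\mathbf u)$, so $\mathbf u$ stays on one ascent orbit of $F$. If $\mathbf u\to\pm\mathbf u_*$, then $\pm\mathbf u(0)$ lies in the basin of $\mathbf u_*$, since that basin is open and invariant. Deleting the coordinate $z_0$ therefore turns a successful initialization into one for all regular cubics on $\mathbb R^{n-1}$, with no increase in degree. Part 1 gives the lower bound.

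For the upper bound, list the lines through the nondegenerate critical points of $F$ on the complex quadric $\mathbf z^T\mathbf z=1$. This rule is constructible and includes the maximizer of every regular tensor. The listed eigenlines persist under perturbation, and a generic tensor has $((m-1)^n-1)/(m-2)$ eigenlines [8]. □

## 4 Proof of Theorem 3.3

We first choose a small radius $\varrho$ and a small $\kappa$, depending only on $n$ and $m$. Constants in $O(\cdot)$ do not depend on these two choices. We write $o(1)$ for quantities that tend to zero, uniformly over orbits, as $F\to F_0$ and then $\gamma\to0$, with $\varrho$ fixed.

Call a point *lost* if its ascent orbit converges to the non-global local maximizer near $\mathbf e$. If a compact set is lost for $B$, then a fixed neighbourhood of it is lost for all $F$ near $B$. The orbit of $\mathbf z$ contains no lost point.

**Step 1.** We treat the departure from $\mathbf p$. Let $\Delta$ be the displacement from $\mathbf p$ in the chart $(y,w_0,\mathbf v)/(-x)$. Its $w_0$-component at $\mathbf z$ is $\Delta_w=\Omega\mathbf z/(-x(\mathbf z))$. We have
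$$
\Delta'=J\Delta+O(\|\Delta\|^2),\qquad\|\Delta\|'\ge\tfrac12\|\Delta\|\tag{4.1}
$$
on a ball of fixed radius $\varrho_0$. We take $\varrho<\min\{\varrho_0,1\}$.

First let $F=B$. Rotational symmetry gives $\Delta_w'=(1+O(\|\Delta\|))\Delta_w$. By (4.1), the ratio $|\Delta_w|/\|\Delta\|$ changes by at most a constant factor before the orbit reaches radius $\varrho_0$. The compact set $\{\|\Delta\|=\varrho_0,\ \Delta_w=0\}$ is lost, and so is a neighbourhood of it. Hence there is $c_0>0$, independent of $\varrho$, such that
$$
\{\|\Delta\|=\varrho,\ |\Delta_w|\le c_0\varrho\}
$$
is lost for $B$. The same set, centered at the new $\mathbf p$, is then lost for all $F$ near $B$.

Suppose that $\mathbf z$ lies in the ball $\|\Delta\|<\varrho$. Since $\|\Delta(0)\|\ge\|\mathbf z-\mathbf p\|>0$, its orbit leaves the ball within time $2\big|\log\|\mathbf z-\mathbf p\|\big|$ and never returns. The direction $\Delta/\|\Delta\|$ has speed at most $\|J-I\|+O(\|\Delta\|)$. By (3.3) and (4.1), it moves by at most $2\kappa+O(\varrho)$ before the exit.

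At the exit, $|\Delta_w|>c_0\varrho$. For small $\kappa$ and $\varrho$ it follows that $\Omega\mathbf z\ne0$ and
$$
|\theta_{\rm exit}-\arg\Omega\mathbf z|=O(\kappa+\varrho)+o(1).\tag{4.2}
$$

**Step 2.** We show that the rest of the orbit avoids $w_0=0$. For $B$, the subsphere $\{w_0=0\}$ with the ball $\|\Delta\|<\varrho/2$ removed is compact and lost. So there is $c_1=c_1(\varrho)>0$ such that the orbit of $\mathbf z$ satisfies $|w_0|\ge c_1$ whenever it is outside the ball $\|\Delta\|<\varrho$.

On $\{|w_0|\ge c_1\}$ we have $\theta'=o(1)$, since $\theta'=0$ for $B$. If $\mathbf z$ starts outside the ball, then $\Omega\mathbf z=w_0(\mathbf z)+o(1)\ne0$, and (4.2) holds with $\theta_{\rm exit}=\theta(0)$.

**Step 3.** We bound the change of angle near a circle $\Gamma_j$, using invariant cones as in the theory of normally hyperbolic manifolds [11].

The linearization of the ascent field of $B$ in $\mathbf q$ is a positive definite matrix times a nonsingular symmetric matrix. It is therefore diagonalizable with nonzero real eigenvalues. Choose diagonalizing affine coordinates $(\mathbf a,\mathbf b)$ centered at $\Gamma_j$, with $\mathbf a$ unstable and $\mathbf b$ stable. One of them may be absent. Let $\mu>0$ bound the absolute values of the eigenvalues from below. Put $T_j=\{\|(\mathbf a,\mathbf b)\|\le\varrho\}$ and lift $\theta$ to $\mathbb R$, so that $T_j$ becomes convex.

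Let $\delta=(\delta\theta,\delta\mathbf a,\delta\mathbf b)$ be the difference between a nonconstant orbit in $T_j$ and a critical point of $F$ in $T_j$. The Jacobian of the ascent field in $T_j$ is within $O(\varrho)+o(1)$ of the diagonal model. So for $Q=\|\delta\mathbf a\|^2-\|\delta\mathbf b\|^2-|\delta\theta|^2$, the mean value theorem gives
$$
Q'\ge2\mu\big(\|\delta\mathbf a\|^2+\|\delta\mathbf b\|^2\big)-\big(O(\varrho)+o(1)\big)\|\delta\|^2 .
$$
When $Q=0$ we have $\|\delta\|^2=2\|\delta\mathbf a\|^2>0$, and hence $Q'>0$. Thus $Q\ge0$ persists forward in time while the orbit stays in $T_j$. In the same way, $\|\delta\mathbf b\|^2-\|\delta\mathbf a\|^2-|\delta\theta|^2\ge0$ persists backward in time.

At a moment when $\delta\theta=0$, one of these two inequalities holds. Therefore $|\delta\theta|\le2\varrho$ either at all later times of this stay in $T_j$, or at all earlier times. In other words, an orbit cannot pass the angle of a critical point with a margin greater than $2\varrho$ on both sides.

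By Theorem 3.2 and the persistence of nondegenerate critical points, the critical angles in $T_j$ leave no gap longer than $2\pi/M+o(1)$. The change of $\theta$ during one stay in $T_j$, however long, is consequently at most
$$
2\pi/M+4\varrho+o(1).\tag{4.3}
$$

**Step 4.** We add the contributions. The gradient is bounded below on the shell $\varrho/2\le\|(\mathbf a,\mathbf b)\|\le\varrho$, so crossing the shell raises $F$ by at least some $h(\varrho)>0$. Choose an open tube $T_j'$ of radius less than $\varrho/2$ on which $B$ varies by less than $h(\varrho)/2$. For $F$ near $B$, an orbit that goes from $T_j'$ to the outside of $T_j$ cannot return to $T_j'$. All its visits to $T_j'$ therefore occur within one stay in $T_j$.

After its exit from the ball, and outside these at most four stays, the orbit lies in the compact set $\{|w_0|\ge c_1\}\setminus\bigcup_jT_j'$. This set contains no critical point of $B$. Since $F'=\|\nabla_SF\|^2$, the time spent there is bounded by a constant depending on $\varrho$. By Step 2, it changes $\theta$ by $o(1)$.

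Together with (4.2) and (4.3), this gives
$$
|\theta_\infty-\arg\Omega\mathbf z|\le8\pi/M+O(\kappa+\varrho)+o(1).
$$
The right side is at most $9\pi/M$ when the constants are chosen in the stated order. □

## 5 Examples

Two exact examples show the limits of the statements above.

**Example 5.1.** Theorem 2.2 does not extend to three dimensions. The cubic $2z_1^3-3z_1(z_2^2+z_3^2)$ equals $5z_1^3-3z_1$ on the sphere and is regular, with maximizer $(1,0,0)$. It is harmonic, so its trace vector is the stationary point $\mathbf 0$.

**Example 5.2.** The lower bounds concern one rule that must work for all regular tensors in a class, however small their gap. This is the property that the trace vector has on $\mathcal O_r$, and it cannot be dropped. For odd $m$, consider the polynomial start $\int_{\|\mathbf u\|=1}F(\mathbf u)^{2k+1}\mathbf u\,d\mathbf u$. As $k\to\infty$, its direction tends to the maximizer uniformly on compact sets of regular tensors. On any one such set it therefore succeeds for large $k$. By Theorem 3.1, when $n\ge12$ each fixed $k$ still fails on a set of positive measure.

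## 6 Conclusions

We have measured a starting rule for the rank-one problem by its algebraic degree. A linear rule suffices for orthogonal tensors of odd order and for order-3 tensors in the plane. For orthogonal tensors of even order with $n\ge2r-1$, entering the right basin needs the same degree as computing the leading factor exactly. For general tensors the degree is exponential in the dimension. In order 3 it is at least a constant times the square root of the number of eigenlines.

Several points remain open. We have not determined the base of the exponential, which lies between $\sqrt2$ and $2$ in order 3, or the exact value of $\deg\mathcal O_r$ for even order and $n<2r-1$. Failure on a set of positive measure in $S^m(\mathbb R^n)$ is proved only in odd order. Finally, Theorem 3.1 is proved for gradient flow, and it would be interesting to know whether large steps can lower the degree.
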